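# Arbitrarily Large Delay Margins from Time-Invariant Short-Memory Feedback: An Exact Criterion for Compact Families of SISO Linear Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that reads finitely many delayed outputs turns a plant with input delay into an autonomous delay differential equation. Such policies are often expected to fail beyond a critical delay. For exponentially unstable plants, even dynamic linear time-invariant controllers tolerate only a bounded range of unknown delays. We determine what Lipschitz policies can do for compact families of minimal, strictly proper, single-input single-output (SISO) linear plants $q/p$, with $p$ monic. Suppose that one real number $k_0$ satisfies $p(0)>k_0q(0)$ throughout the family. Then, for any delay bound, any memory window and any decay rate, a single time-invariant Lipschitz function of finitely many output values from that window globally exponentially stabilizes every plant in the family, at every constant delay below the bound. The sign condition is also necessary, even without delay. The policy has no clock, no internal state and no record of its inputs. Our proof establishes existence and gives no bound on the gain, the overshoot or the number of output values.

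## 1 Introduction

We study the stabilization of a partially observed linear system whose parameters and input delay are both unknown:

$$
\dot x(t)=Ax(t)+b\,u(t-D),\qquad y(t)=\mathsf c^\top x(t),\qquad u(t),y(t)\in\mathbb R. \tag{1}
$$

We know only that the plant belongs to a compact family and that the constant $D$ lies in $[0,\bar D]$. We look for one Lipschitz policy

$$
u(t)=\pi\big(y(t),y(t-\tau),\dots,y(t-K\tau)\big) \tag{2}
$$

under which all of these systems converge exponentially to zero.

The closed loop (1)–(2) is an autonomous equation with discrete delays. Schlaginhaufen et al. (2021) train equations of this kind with a Lyapunov–Razumikhin loss, both to model partial observations and to stabilize delayed plants. They remark that delay equation methods stop working above a critical input delay, where feedback on the input history becomes necessary. Predictor feedback supplies this history when the delay is known (Krstic, 2009).

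An unknown delay is a more serious obstacle. Middleton and Miller (2007) show that the delay margin achievable by linear time-invariant (LTI) control is finite whenever the plant has a nonzero pole in the closed right half-plane. Unknown parameters are harder still: LTI stabilizability of three plants at once admits no rational criterion (Blondel and Gevers, 1993).

Existing ways around these limits give the controller additional resources. Periodic controllers use a clock to handle long delays (Insperger, 2006) and to obtain arbitrarily large delay and gain margins (Miller and Davison, 2005; Gaudette and Miller, 2014). Switching and adaptive controllers carry an index or an estimate as an internal state (Fu and Barmish, 1986; Bresch-Pietri and Krstic, 2009). Karafyllis et al. (2023) treat an uncertain scalar plant by nonlinear feedback on both the state and the input history. Ho-Mock-Qai and Dayawansa (1999) obtain simultaneous Lyapunov stability by continuous time-invariant state feedback, but turn to time-varying feedback for exponential stability.

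Linear policies of the form (2) are studied by Kharitonov et al. (2005) and Karafyllis (2008). Recent work obtains fixed-time convergence from delayed outputs (Zhang and Fridman, 2026) and handles large unknown delays for plants with nilpotent matrices (Zhang et al., 2026).

A time-invariant policy faces two difficulties that a periodic one does not. If the output is constant, the policy cannot excite the plant. If the output is periodic, it can learn the delay only modulo the period. We show that the first difficulty gives a sign condition at zero frequency and that the second is harmless. Our policy sends weak signals through the plant and reads their echoes, so that the unknown delay itself serves as its memory.

Our main contribution is an exact criterion for compact families of minimal SISO plants (Theorem 1). When it holds, the delay bound and the decay rate can be arbitrarily large and the window $K\tau$ arbitrarily short. To our knowledge, an arbitrarily large delay margin has not previously been obtained for an exponentially unstable plant with a policy of the form (2). We also show that, for such plants, policies differentiable at the origin need exponentially long memory even when the delay is known (Proposition 1).

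## 2 Model and background

### 2.1 Plants and policies

We write $\mathcal C_r$ for the continuous functions on $[-r,0]$ with values in a Euclidean space, $\|\cdot\|_r$ for the supremum norm, and $x_t=x(t+\cdot)$.

A *plant* is a pair $P=(p,q)$ of coprime real polynomials, where $p$ is monic of degree $n\ge1$, $q\ne0$ and $\deg q<n$. We take (1) in the companion form

$$
p(\partial)\zeta(t)=u(t-D),\qquad y=q(\partial)\zeta,\qquad x=(\zeta,\dot\zeta,\dots,\zeta^{(n-1)}). \tag{3}
$$

A *compact family* $\mathcal P$ is a nonempty finite union of sets of plants, each of fixed order and compact in its coefficients. The relative degree and the sign of the leading coefficient of $q$ may vary within $\mathcal P$. Let $\theta(P)$ be the coefficient vector of $(p,q)$, padded with zeros to a common length.

A *policy with memory $r>0$* is a globally Lipschitz map $\Pi:\mathcal C_r\to\mathbb R$ with $\Pi(0)=0$. It is a *discrete-delay policy* if it has the form (2) with $K\tau=r$. The closed loop

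$$
\dot x(t)=Ax(t)+b\,\Pi(y_{t-D}) \tag{4}
$$

has a unique global solution for each initial history in $\mathcal C_H$, where $H=\bar D+r$.

### 2.2 Exponential stability

**Definition 1.** An equation $\dot x=f(x_t)$ on $\mathcal C_H$ is *$(\gamma,M)$-exponentially stable* if $|x(t)|\le Me^{-\gamma t}\|x_0\|_H$ for all $t\ge0$ and all $x_0\in\mathcal C_H$. It is *exponentially stable* if this holds for some $\gamma,M>0$.

Stability is therefore global unless stated otherwise. We will use the following standard robustness property. All proofs are in Appendix A.

**Lemma 1.** *Let $f$ be $L_f$-Lipschitz, let $\dot x=f(x_t)$ be $(\gamma,M)$-exponentially stable, and let $0<\gamma'<\gamma$. There are $\varepsilon,M'>0$, depending only on $L_f,H,M,\gamma,\gamma'$, with the following property. If $x$ is continuous on $[-3H,T)$, locally absolutely continuous on $[0,T)$, and*

$$
|\dot x(t)-f(x_t)|\le\varepsilon\|x_t\|_{3H}+\delta\quad\text{for almost all }t\in[0,T),
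$$

*then $|x(t)|\le M'(e^{-\gamma't}\|x_0\|_{3H}+\delta)$ on $[0,T)$.*

### 2.3 The limits of differentiable policies

For differentiable policies of fixed memory, a critical delay does exist, and it grows at most logarithmically with the memory. Claussen and Schuster (2004) study related limits in discrete time.

**Proposition 1.** *Let the plant $P$ have a pole with real part $a>0$. There are $c_1,c_2>0$, depending only on $P$, with the following property. If a policy with memory $r$ is Fréchet differentiable at $0$ and makes (4) exponentially stable at a delay $D\ge2$, then*

$$
r\ge c_1e^{aD}-c_2-D.
$$

## 3 Stabilization under unknown delay

Without differentiability, only an obstruction at zero frequency remains.

**Theorem 1.** *For a compact family $\mathcal P$ of SISO plants as in Section 2.1, the following are equivalent.*

*(i) There is $k_0\in\mathbb R$ such that*

$$
p(0)-k_0\,q(0)>0\qquad\text{for all }(p,q)\in\mathcal P. \tag{5}
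$$

*(ii) For all $\bar D,r,\gamma>0$, there are a discrete-delay policy with memory $r$ and a constant $M$ such that (4) is $(\gamma,M)$-exponentially stable for every $P\in\mathcal P$ and every constant $D\in[0,\bar D]$.*

*(iii) There is one policy, with some finite memory, under which each $P\in\mathcal P$ is exponentially stable for at least one delay $D\ge0$.*

For a single plant, (5) says that $q(0)\ne0$ or $p(0)>0$. For a family, it is a system of linear inequalities in one unknown. Lipschitz continuity also gives robustness.

**Corollary 1.** *Assume (5), take the policy from (ii), and let $0<\gamma'<\gamma$. There is $M'$ such that the following hold for all $P\in\mathcal P$ and $D\in[0,\bar D]$.*

*(a) Under measurable sensor and actuator noise bounded by $\delta$, we have $|x(t)|\le M'(e^{-\gamma't}\|x_0\|_H+\delta)$.*

*(b) The policy locally exponentially stabilizes every $C^1$ nonlinear plant with input delay $D$ whose vector field and output vanish at the origin and whose linearization is a minimal realization of $P$.*

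*(c) For all $R,\delta>0$, one ReLU network in place of $\pi$ achieves the bound in (a), without noise, for all $P$, $D$ and $\|x_0\|_H\le R$.*

We now describe the construction behind (ii). Fix $\bar D,r,\gamma$, assume (5), and put

$$
\rho=r/4,\qquad s_0=2\bar D(\bar D+\rho)/\rho .
$$

A *mollifier* is a nonnegative function in $C_c^\infty((0,\rho))$ with integral one. Its *width* is the right endpoint of its support.

**A reference controller.** We begin with a linear controller that knows $P$, $D$ and the distant past of $(u,y)$. It acts as the common gain $k_0$ on constant signals, and it depends on $D$ only through shifts by integer multiples of $D$.

**Proposition 2.** *There are $J,s_1,\Gamma$ and kernels $g_{P,j}\in L^1(\mathbb R;\mathbb R^{1\times2})$, $-1\le j\le J$, depending continuously on $P$, such that the operators*

$$
(\mathcal T_{P,D}\,\sigma)(t)=\sum_{j=-1}^{J}\int g_{P,j}(s)\,\sigma(t-s-jD)\,ds \tag{6}
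$$

*have the following properties for all $P\in\mathcal P$ and $D\in[0,\bar D]$. They involve only lags $s+jD\in[s_0,s_1]$, and they annihilate constants. Moreover, every trajectory of (3) that starts from rest, with a continuous input vanishing for $t\le0$, satisfies, for all $T$,*

$$
\sup_{t\le T}e^{\gamma t}(|x|+|u|)\le\Gamma\sup_{t\le T}e^{\gamma t}\big|u-k_0y-\mathcal T_{P,D}(u,y)\big|. \tag{7}
$$

It therefore suffices to approximate $\mathcal T_{P,D}(u,y)$ from a short output window.

**Reading the past from echoes.** For $v,v'\in\mathbb R^2$, define

$$
\Phi(v,v')=\frac{|v'|}{|(v,v')|}\,(v,v'),\qquad \Phi(0,0)=0.
$$

This map is Lipschitz and positively homogeneous. It vanishes exactly when $v'=0$ and is injective elsewhere. For a signal $\sigma$ in $\mathbb R^2$, put $z=\Phi(\sigma,\dot\sigma)$. If $z$ is constant on an interval, it is zero there, since otherwise $\sigma$ would be constant with nonzero derivative.

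Fix an integer $N$ with

$$
(N-2)\rho\ge s_1+(s_1/\rho+1)\bar D. \tag{8}
$$

Define the *echoes* $W=(W^{k,j})$ and the *plant label* $\Theta$ by

$$
W^{k,j}(t)=z(t-kD-j\rho)\quad(1\le k\le N,\ 0\le j<k),\qquad \Theta(t)=|W(t)|\,\theta(P). \tag{9}
$$

These signals need not determine $D$. However, two delays can explain the same echoes only if their difference is a period of the relevant part of $\sigma$. In that case, (6) has the same value for both.

**Proposition 3.** *For every $\varepsilon>0$, there is a Lipschitz map $\mathcal O:\mathcal C_\rho\to\mathbb R$ with $\mathcal O(0)=0$ such that, for all $P\in\mathcal P$, $D\in[0,\bar D]$ and $C^2$ signals $\sigma$,*

$$
|\mathcal O(W_t,\Theta_t)-(\mathcal T_{P,D}\,\sigma)(t)|\le\varepsilon\,\|\sigma\|_{C^2[t-N(\bar D+\rho),\,t]} .
$$

**Sending messages through an unknown plant.** To produce the echoes, we add a small watermark to a smooth input. The watermark has fractional-power singularities at the times when a message crosses certain levels. These singularities reappear in the output and reveal both the message and the plant, unless the message is constant.

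**Proposition 4.** *Let $\phi$ be a mollifier. Let $Q(P,c)\in\mathbb R^{d'}$ be continuous in $P\in\mathcal P$ and in the $\mathbb R^d$-valued history $c\in\mathcal C_\rho$. Assume that $Q$ is positively homogeneous in $c$ and vanishes for constant $c$.*

*For every $\varepsilon>0$, there are Lipschitz maps $h:\mathbb R^{2d}\to\mathbb R$ and $\mathcal R:\mathcal C_\rho\to\mathbb R^{d'}$, with $|h(v,v')|\le\varepsilon|v|$ and $\mathcal R(0)=0$, such that the following holds. Let $m$ be a locally bounded measurable signal, let $c=\phi*m$, and let $c^0$ be the first component of $c$. If $P\in\mathcal P$, $D\ge 0$, and (3) holds on $[t-\rho,t]$ with $u=c^0+h(c,\dot c)$, then*

$$
|\mathcal R(y_t)-Q(P,c_{t-D})|\le\varepsilon\big(|x(t-\rho)|+\|m_{t-D}\|_{2\rho}\big).
$$

This step draws on probing (Feldbaum, 1960), signalling through a plant (Witsenhausen, 1968) and level-crossing sampling (Åström and Bernhardsson, 2002). The special role of constant signals parallels that of fixed points in the Bebutov–Kakutani embedding theorem (Kakutani, 1968).

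**The policy.** Our message has one scalar component, indexed by $0$, and one block in $\mathbb R^4$ for each pair $(k,j)$ in (9). Given constants $R_1,\dots,R_N>0$, let

$$
Q^{k,j}(c)=\text{the projection of }c^{k,j}(0)\text{ onto the ball about }0\text{ of radius }R_k\operatorname{osc}c^{k,j}, \tag{10}
$$

where osc is the diameter of the range on $[-\rho,0]$. We apply Proposition 4 to the map $Q$ consisting of these blocks and the vector $|(Q^{k,j}(c))_{k,j}|\,\theta(P)$.

With a second mollifier $\psi$, the policy evaluates the following expressions in order:

$$
\begin{aligned}
&(\hat W,\hat\Theta)(t)=\mathcal R(y_t),\qquad e(t)=\mathcal O(\hat W_t,\hat\Theta_t),\\
&\bar u=\psi*(k_0y+e),\qquad \sigma=(\bar u,\psi*y),\qquad z=\Phi(\sigma,\dot\sigma),\\
&m^0=\bar u,\qquad m^{1,0}=z,\\
&m^{k,0}=\hat W^{k-1,0}\ \ (k\ge2),\qquad m^{k,j}=\hat W^{k-1,j-1}(\cdot-\rho)\ \ (j\ge1),\\
&c=\phi*m,\qquad u=c^0+h(c,\dot c).
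\end{aligned} \tag{11}
$$

There is no recursion in (11), and all derivatives fall on mollifiers. Hence $u(t)=\Pi(y_t)$ for a policy $\Pi$ with memory $4\rho=r$. Appendix A.6 chooses the parameters and then replaces the output history by finitely many of its values.

## 4 Examples

**Inverted pendulum.** Suppose that only the angle of a pendulum with mass $m$ and length $l$ is measured. Then $p(\lambda)=\lambda^2-g/l$ and $q=1/(ml^2)$, so (5) reads $k_0<-mgl$. This can be met on any compact set of positive masses and lengths. One policy (2) therefore stabilizes all of these linearized pendulums for all $D\in[0,\bar D]$, however large $\bar D$ is. By Corollary 1, it also stabilizes the nonlinear pendulums locally.

**Cartpole.** Suppose that only the position of a cart with mass $m_c$ is measured. For a point mass $m$ on a rod of length $l$,

$$
p(\lambda)=\lambda^2\Big(\lambda^2-\frac{(m_c+m)g}{m_cl}\Big),\qquad q(\lambda)=\frac{\lambda^2-g/l}{m_c}.
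$$

One real pole lies between the positive zero and infinity. Thus no stable LTI controller stabilizes this plant, even at $D=0$ (Youla et al., 1974). Nevertheless, (5) holds with $k_0=1$ on every compact set of positive parameters, and Theorem 1 applies.

**Families that cannot be stabilized.** The pair $\pm1/(\lambda-1)$ violates (5), as does the single plant $\lambda/(\lambda^2-1)$. In both cases no Lipschitz policy of finite memory achieves exponential stability for the whole family, at any delay.

## 5 Conclusion

For compact families of minimal SISO linear plants, one sign condition decides whether time-invariant Lipschitz feedback on a finite output history can achieve global exponential stability. When the condition holds, there is no critical delay, and only an upper bound on the constant delay needs to be known.

The number of output values, the Lipschitz constant and the overshoot come from compactness arguments and may be very large. We do not claim that training will find these policies. Quantitative bounds, multivariable plants and policies with no memory at all lie outside our results.

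## A Proofs

### A.1 Proof of Lemma 1

Choose $T_0\ge3H$ with $Me^{-\gamma(T_0-3H)}\le\frac12e^{-\gamma'T_0}$. For $\varepsilon\le1$, Grönwall's inequality gives $|x|\le C(\|x_0\|_{3H}+\delta)$ on $[0,T_0]\cap[0,T)$. A second application bounds the distance from the unperturbed solution with the same history by $C(\varepsilon\|x_0\|_{3H}+\delta)$. For small $\varepsilon$ and $T>T_0$, it follows that

$$
\|x_{T_0}\|_{3H}\le e^{-\gamma'T_0}\|x_0\|_{3H}+C\delta .
$$

Iteration proves the claim. ∎

### A.2 A decoding lemma

The next lemma turns identifiability from exact data into approximate recovery by a Lipschitz map. It adapts the extension formula of McShane (1934).

**Lemma 2.** *Let $\mathcal K$ be a Hausdorff space with a size function $|\cdot|:\mathcal K\to[0,\infty)$ whose sublevel sets $\{|\kappa|\le S\}$ are compact and metrizable. Let $\operatorname{obs}$ map $\mathcal K$ into a normed space and $\operatorname{val}$ map $\mathcal K$ into $\mathbb R$, both continuously on these sets. Assume:*

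1. *For some $\Lambda>1$, a bijection of $\mathcal K$ multiplies size, $\operatorname{obs}$ and $\operatorname{val}$ by $\Lambda$.*
2. *Elements of size zero exist, and both maps vanish on them.*
3. *For some $\varepsilon>0$, $\operatorname{obs}\kappa=\operatorname{obs}\tilde\kappa$ implies $|\operatorname{val}\kappa-\operatorname{val}\tilde\kappa|\le\varepsilon\max(|\kappa|,|\tilde\kappa|)$.*

*Then there is a globally Lipschitz function $\mathcal D$ with $\mathcal D(0)=0$ and $|\mathcal D(\operatorname{obs}\kappa)-\operatorname{val}\kappa|\le2\varepsilon|\kappa|$ on $\mathcal K$.*

*Proof.* We first show that, for some $L$ and all pairs,

$$
|\operatorname{val}\kappa-\operatorname{val}\tilde\kappa|\le2\varepsilon\max(|\kappa|,|\tilde\kappa|)+L\|\operatorname{obs}\kappa-\operatorname{obs}\tilde\kappa\|. \tag{12}
$$

Otherwise, take a violating pair for each $L=1,2,\dots$ and rescale it so that its larger size $S_L$ lies in $[1,\Lambda]$. Along a subsequence, the pairs converge and $S_L\to S\ge1$. The limits have equal observations and sizes at most $S$, while their values differ by at least $2\varepsilon S$. This contradicts assumption 3.

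Now define

$$
\mathcal D(o)=\inf_{\kappa\in\mathcal K}\big\{\operatorname{val}\kappa+2\varepsilon|\kappa|+L\|o-\operatorname{obs}\kappa\|\big\}.
$$

By (12), this function is finite and $\mathcal D(\operatorname{obs}\kappa)\ge\operatorname{val}\kappa-2\varepsilon|\kappa|$. Using $\kappa$ itself in the infimum gives the matching upper bound. The function is $L$-Lipschitz, and an element of size zero gives $\mathcal D(0)=0$. ∎

### A.3 Proof of Proposition 2

Let $\mathcal A$ be the commutative Banach algebra, under convolution, of sums

$$
a=\sum_{j\ge0}(a_j\delta_0+f_j)w^j,\qquad 
\|a\|=\sum_{j\ge0}e^{j\gamma\bar D}\Big(|a_j|+\int_0^\infty e^{\gamma s}|f_j(s)|\,ds\Big)<\infty .
$$

Here $\delta_0$ is the unit mass at zero, and the $f_j$ are real functions on $[0,\infty)$. If $w$ is interpreted as delay by $D\in[0,\bar D]$, then $a$ acts causally, with gain at most $\|a\|$ in the weighted norm of (7).

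The map $\operatorname{ev}a=\sum_j(a_j+\int f_j)$ is a continuous homomorphism. Put $L=s_0+\bar D$. Let $\mathcal I$ be the closed ideal of elements with all $a_j=0$ and all $f_j=0$ on $[0,L]$.

Write $\omega(\lambda)=\lambda+\gamma+1$. We identify proper rational functions whose denominator is a power of $\omega$ with their impulse responses in $\mathcal A$. Set $F_p=p/\omega^n$ and $F_q=q/\omega^n$. By coprimality, there are unique polynomials $\xi,\upsilon$ of degree less than $n$ with $\xi p+\upsilon q=\omega^{2n-1}$, and they depend continuously on $P$. With $X=\xi/\omega^{n-1}$ and $Y=\upsilon/\omega^{n-1}$, we have

$$
XF_p+YF_q=1 .
$$

Consider $F=F_p-k_0wF_q$. Condition (5) gives $\operatorname{ev}F>0$. Moreover, $F=1+f_0+wf_1$ with kernels $f_0,f_1$ that are bounded uniformly in $P$. The restriction of $(f_0+wf_1)^i$ to $[0,L]$ thus has norm at most $e^{\gamma L}(CL)^i/i!$.

Restricting each term of the series for $\log F$ to $[0,L]$ therefore gives an element $l\in\mathcal A$, continuous in $P$, with $\exp l\equiv F$ modulo $\mathcal I$. As in the theory of strong stabilization (Youla et al., 1974), we now interpolate by an invertible element. With $\chi=\mathbf 1_{[L,L+1]}$, put

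$$
U=\exp\big(l+(\ln\operatorname{ev}F-\operatorname{ev}l)\chi\big).
$$

Then $F-U\in\mathcal I\cap\ker\operatorname{ev}$, and $U^{-1}$ is bounded uniformly on $\mathcal P$. The elements $G^u=(F-U)X$ and $G^y=(F-U)Y$ also lie in $\mathcal I\cap\ker\operatorname{ev}$, and

$$
F-G^uF_p-G^yF_q=U. \tag{13}
$$

Truncate $G^u$ and $G^y$ to powers $j\le J$ and times $s\le L'$, where $L'\ge L+1$. Then subtract multiples of $\chi$ to restore $\operatorname{ev}=0$. These operations preserve continuity in $P$. As $J,L'\to\infty$, the change tends to zero uniformly on the compact family. For large $J$ and $L'$, identity (13) therefore holds for the truncated elements, with a new $U$ whose inverse is still uniformly bounded.

Define $\mathcal T_{P,D}(u,y)=G^uu+G^yw^{-1}y$. This operator has the form (6) and annihilates constants. Its lags lie between $L-\bar D=s_0$ and $s_1=L'+J\bar D$.

For a trajectory starting from rest, put $v(t)=\omega(\partial)^n\zeta(t+D)$. Then $u=F_pv$ and $y=wF_qv$, and the components of $x$ are $w\lambda^i\omega^{-n}v$ for $0\le i<n$. By (13),

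$$
u-k_0y-\mathcal T_{P,D}(u,y)=Uv .
$$

Applying $U^{-1}$ proves (7). ∎

### A.4 Proof of Proposition 3

Take $t=0$. We apply Lemma 2 to triples $(P,D,\sigma)$, where $\sigma$ has a Lipschitz derivative on $[-N(\bar D+\rho),0]$. The size is $\|\sigma\|_\infty+\|\dot\sigma\|_\infty+\operatorname{Lip}\dot\sigma$, and $\sigma$ carries the $C^1$ topology. The observation is $(W,\Theta)$ on $[-\rho,0]$, and the value is $(\mathcal T_{P,D}\sigma)(0)$.

Sublevel sets are compact by Arzelà–Ascoli. Both maps are continuous, and they are positively homogeneous in $\sigma$. It remains to show that two triples with equal observations have equal values.

Mark the second triple with tildes and assume $\delta=D-\tilde D\ge0$. Put $f(s)=z(-s)$ and $\tilde f(s)=\tilde z(-s)$. Equality of the echoes says that

$$
f(kD+\vartheta)=\tilde f(k\tilde D+\vartheta)\qquad(1\le k\le N,\ \ 0\le\vartheta\le k\rho). \tag{14}
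$$

For $s\in[s_0,(N-2)\rho]$, take $k=\lceil s/(D+\rho)\rceil$ and $\vartheta=s-kD$. Then $1\le k\le N-1$ and

$$
k\rho\ge\vartheta\ge\frac{s\rho}{D+\rho}-D\ge\bar D .
$$

We may therefore use (14) both with $(k,\vartheta)$ and with $(k+1,\vartheta-\tilde D)$. The two right-hand sides coincide, so

$$
f(s)=f(s+\delta)\qquad\text{for }s\in[s_0,(N-2)\rho]. \tag{15}
$$

For $s\in[s_0,s_1]$, the choice $k=\lceil s/(\tilde D+\rho)\rceil\le s_1/\rho+1$ in (14) gives $\tilde f(s)=f(s+k\delta)$. By (8), we can apply (15) $k$ times. Hence $\tilde f=f$ on $[s_0,s_1]$.

If $f$ vanishes on $[s_0,s_1]$, then $\sigma(-s)$ and $\tilde\sigma(-s)$ are constant there. Both values are then zero.

Otherwise, some observed echo is nonzero, and equality of the labels gives $P=\tilde P$. Recall that $\Phi(v,v')$ always determines $v'$, and that it determines $v$ when it is nonzero. Consequently, the functions

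$$
\sigma(-s)-\tilde\sigma(-s)\qquad\text{and}\qquad\sigma(-s)-\sigma(-s-\delta)
$$

have zero derivative on $[s_0,s_1]$ and vanish at a point of that interval. They therefore vanish throughout it. The lags $s+jD$ and $s+j\tilde D$ in (6) both lie in $[s_0,s_1]$ and differ by $j\delta$, so the two values agree. ∎

### A.5 Proof of Proposition 4

We index the message by its arrival time, which removes $D$, and take $t=0$. An *experiment* is a triple $(P,x(-\rho),m)$ with $m\in L^\infty([-2\rho,0];\mathbb R^d)$. Its size is $|x(-\rho)|+\|m\|_\infty$. It determines the smooth function $c=\phi*m$ on $[-\rho,0]$ and, once $h$ is chosen, the output $y$ on that interval.

**Step 1: the watermark.** Choose $\Lambda>\max_{\mathcal P}|q|/\min_{\mathcal P}|q|$, where $|q|$ is the norm of the coefficient vector. For $\eta\in(0,1)$, choose:

- a finite $\eta$-net $\mathcal L$ of $\{\ell\in\mathbb R^d:1\le|\ell|\le\Lambda\}$;
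- pairwise disjoint three-element sets $E_\ell\subset(1,2)$, for $\ell\in\mathcal L$;
- a smooth even function $\beta:\mathbb R\to[0,1]$ that is positive exactly when $\eta<|s|<1/\eta$.

With $\pi$ denoting the number in this subsection, put

$$
h_\alpha(v,v')=v\,\beta(v'/v)\,\big|\sin(\pi\log_\Lambda v)\big|^\alpha\quad(v>0),\qquad h_\alpha(v,v')=0\quad(v\le0).
$$

This function is continuous, and it is $C^1$ with bounded gradient on $\{v>0\}$. It is therefore globally Lipschitz. Define

$$
h(c,c')=\eta'\sum_{\ell\in\mathcal L}\sum_{\alpha\in E_\ell}h_\alpha(\ell\cdot c,\ell\cdot c'),
$$

with $\eta'>0$ so small that $|h(c,c')|\le\varepsilon|c|$. Note that $h(\Lambda c,\Lambda c')=\Lambda h(c,c')$.

Call $(\ell,t_0)\in\mathcal L\times(-\rho,0)$ a *mark* if $v=\ell\cdot c$ satisfies

$$
v(t_0)\in\Lambda^{\mathbb Z}\qquad\text{and}\qquad\eta<|\dot v(t_0)/v(t_0)|<1/\eta .
$$

**Step 2: what a mark reveals.** Suppose that two experiments have the same output and that $(\ell,t_0)$ is a mark of the first. We claim that

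$$
P=\tilde P\qquad\text{and}\qquad\ell\cdot c(t_0)=\ell\cdot\tilde c(t_0). \tag{16}
$$

For any smooth $v$, the function $h_\alpha(v,\dot v)(t_0+s)$ has an asymptotic expansion as $s\downarrow0$. There are four cases.

- If $v(t_0)\ne0$ and $v(t_0)\notin\Lambda^{\mathbb Z}$, the function is smooth near $t_0$.
- If $v(t_0)=0$, the expansion is zero. At a zero of finite order, $|\dot v/v|\to\infty$, so the cutoff vanishes. At a flat zero, we use $|h_\alpha|\le|v|$.
- If $v(t_0)\in\Lambda^{\mathbb Z}$ and $\beta(\dot v(t_0)/v(t_0))=0$, the expansion is zero, because $\beta$ is flat at each of its zeros.
- In the remaining case, which corresponds to a mark, the expansion is $s^\alpha a(s)\mu(s)^\alpha$. Here $a$ and $\mu$ are formal power series independent of $\alpha$, with

$$
a(0)=v(t_0)\,\beta\Big(\frac{\dot v(t_0)}{v(t_0)}\Big)>0,\qquad
\mu(0)=\frac{\pi}{\ln\Lambda}\Big|\frac{\dot v(t_0)}{v(t_0)}\Big|>0 .
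$$

Write $q(\lambda)/p(\lambda)=G(1/\lambda)$, where $G$ is a nonzero power series. Let $I$ denote integration, so that $Is^\nu=s^{\nu+1}/(\nu+1)$. By variation of constants from $t_0$, the expansion of $y(t_0+s)$ is an ordinary power series plus $G(I)$ applied to the expansion of the input.

The exponents $\alpha$ are distinct and nonzero modulo $\mathbb Z$, and $c^0$ is smooth. For $\alpha\in E_\ell$, the part of the expansion of $y$ with exponents in $\alpha+\mathbb Z$ is therefore $\eta'G(I)[s^\alpha a\mu^\alpha]\ne0$ if $(\ell,t_0)$ is a mark, and zero otherwise.

Thus $(\ell,t_0)$ is a mark of both experiments. Comparing leading exponents shows that $G$ and $\tilde G$ vanish to the same order. Writing $G/\tilde G=b_0(1+b_1I+b_2I^2+\cdots)$, we obtain

$$
b_0(1+b_1I+\cdots)\big[s^\alpha a\mu^\alpha\big]=s^\alpha\tilde a\tilde\mu^\alpha\qquad(\alpha\in E_\ell). \tag{17}
$$

The leading coefficients for two values of $\alpha$ give $\mu(0)=\tilde\mu(0)$. Since $\beta$ is even, it follows that

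$$
b_0=\tilde a(0)/a(0)=\tilde v(t_0)/v(t_0)\in\Lambda^{\mathbb Z}.
$$

Suppose that $k\ge1$ is the least index with $b_k\ne0$. Divide (17) by $b_0s^\alpha a\mu^\alpha$ and take formal logarithms. The coefficients of $s^k$ satisfy

$$
\frac{b_k}{(\alpha+1)\cdots(\alpha+k)}=[s^k]\log\frac{\tilde a}{b_0a}+\alpha\,[s^k]\log\frac{\tilde\mu}{\mu}.
$$

The left side is strictly convex or strictly concave in $\alpha$, and the right side is affine. They cannot agree at three points.

Hence $G=b_0\tilde G$. Coprimality and monicity give $p=\tilde p$ and $q=b_0\tilde q$. The choice of $\Lambda$ then forces $b_0=1$, which proves (16).

**Step 3: dense marks determine the message.** Fix $\varepsilon_1>0$. We claim that, for small $\eta$, any two experiments with equal outputs and larger size $S$ satisfy

$$
|Q(P,c)-Q(\tilde P,\tilde c)|\le\varepsilon_1S. \tag{18}
$$

Otherwise, take violating pairs along a sequence $\eta_i\to0$. Rescale them by powers of $\Lambda$ so that $S_i\in[1,\Lambda]$. Their smoothed messages $c^{(i)},\tilde c^{(i)}$ are bounded in $C^2$. Along a subsequence, they converge in $C^1$ to $c,\tilde c$, and the plants converge to $P,\tilde P$. The limiting values of $Q$ differ by at least $\varepsilon_1$. In particular, the open set

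$$
O=\{t\in(-\rho,0):\dot c(t)\ne0\ \text{ or }\ \dot{\tilde c}(t)\ne0\}
$$

is nonempty.

Take an interior point $t$ with $c(t)\ne0$ and $\dot c(t)\ne0$. Take any unit vector $\ell_0$ with $\ell_0\cdot c(t)>0$ and $\ell_0\cdot\dot c(t)\ne0$. Some positive multiple $\ell$ of $\ell_0$ has $1\le|\ell|\le\Lambda$ and $\ell\cdot c(t)\in\Lambda^{\mathbb Z}$.

Choose net points $\ell_i\to\ell$. Because the crossing is transversal, $c^{(i)}$ has marks $(\ell_i,t_i)$ with $t_i\to t$ for all large $i$. Passing to the limit in (16) gives $P=\tilde P$ and $\ell_0\cdot c(t)=\ell_0\cdot\tilde c(t)$. The admissible vectors $\ell_0$ span $\mathbb R^d$, so $c(t)=\tilde c(t)$.

Zeros of $c$ at which $\dot c\ne0$ are isolated. By continuity and symmetry, we obtain $P=\tilde P$, and $c=\tilde c$ on $O$. Outside $O$, both derivatives vanish. Thus $c-\tilde c$ has zero derivative everywhere and vanishes somewhere, so $c=\tilde c$. This contradicts the difference in $Q$ and proves (18).

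**Step 4: the receiver.** Fix such an $\eta$ and give $m$ the weak-star topology. Experiments of bounded size form compact metrizable sets. On these sets, $c$ depends continuously on the experiment in $C^1$, and $y$ depends continuously on it in $\mathcal C_\rho$. Scaling $(x(-\rho),m)$ by $\Lambda$ scales $y$ and $Q$ by $\Lambda$. We take $\varepsilon_1=\varepsilon/(2\sqrt{d'})$ and apply Lemma 2 to each component of $Q$. This gives $\mathcal R$. ∎

### A.6 Proof of Theorem 1

The implication (ii) ⇒ (iii) is immediate.

#### (i) ⇒ (ii)

Consider the policy (11) with any $P\in\mathcal P$ and $D\in[0,\bar D]$. Write $\mathcal T=\mathcal T_{P,D}$, and define $W,\Theta$ by (9) from the signal $\sigma$ in (11).

All lags below are bounded independently of the remaining design choices. Fix a time $t_0$ larger than their sum, and put

$$
\|f\|=\sup_{t_0\le t\le T}e^{\gamma t}|f(t)|,\qquad Z=\|x\|+\|u\|+\|e\|<\infty .
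$$

Constants $C$ depend only on $\mathcal P,k_0,\bar D,r,\gamma,N$ and the kernels of Proposition 2. Constants $C_\psi$ may also depend on $\psi$.

The letter $B$ denotes a multiple of $\|x_0\|_H$. Its factor may depend on the whole design, but not on $P$, $D$, $T$ or $x_0$. By Grönwall's inequality, all signal values before $t_0$ are bounded by $B$. An estimate of $|f(t)|$ by $\varepsilon$ times a past supremum of $|f_1|$ therefore yields $\|f\|\le C\varepsilon\|f_1\|+B$. In particular, since $\Phi$ is Lipschitz,

$$
\|\sigma\|+\|\dot\sigma\|+\|\ddot\sigma\|+\|z\|+\|\dot z\|\le C_\psi Z+B, \tag{19}
$$

with $\dot z$ understood almost everywhere.

**Step 1: choice of $\psi$.** Multiply $\zeta(t)$ by a smooth cutoff that rises from $0$ to $1$ on $[D,D+1]$. This gives a trajectory that starts from rest and agrees with ours after a bounded time. Hence (7) implies

$$
\|x\|+\|u\|\le C\|d\|+B,\qquad d=u-k_0y-\mathcal T(u,y).
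$$

Put $d_1=u-\bar u$ and $d_2=e-\mathcal T\sigma$. From (11),

$$
d=d_1+\psi*d_2+k_0(\psi*y-y)+\big[\psi*\mathcal T(u-d_1,\psi*y)-\mathcal T(u,y)\big].
$$

We have $\|\dot y\|\le CZ+B$. The kernels of $\mathcal T$ form a compact subset of $L^1$, so mollification converges uniformly on them. Thus

$$
\|d\|\le C(\|d_1\|+\|d_2\|)+o(1)Z+B
$$

as the width of $\psi$ tends to zero. Also, $\|e\|\le C(\|x\|+\|u\|+\|d_1\|)+\|d_2\|+B$. We can therefore fix $\psi$ such that, for some constant $C_1$,

$$
Z\le C_1(\|d_1\|+\|d_2\|)+B. \tag{20}
$$

**Step 2: choice of $\mathcal O$.** By Proposition 3 and (19), we can fix $\mathcal O$, with Lipschitz constant $L_{\mathcal O}$, such that

$$
\|d_2\|\le\frac{Z}{4C_1}+CL_{\mathcal O}E+B,\qquad E=\|\hat W-W\|+\|\hat\Theta-\Theta\|. \tag{21}
$$

**Step 3: accuracy of the echoes.** For each $\varepsilon_k>0$, there is $R_k$ such that every $C^2$ signal $\sigma$ satisfies

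$$
|z(0)|\le R_k\operatorname{osc}_{[-\rho,0]}z+\varepsilon_k\|\sigma\|_{C^2[-\rho,0]} . \tag{22}
$$

Otherwise, normalization and Arzelà–Ascoli would give a $C^1$ signal whose $z$ is a nonzero constant, which is impossible. We use these $R_k$ in (10).

Let $\nu$ be the width of $\phi$, and let $\varepsilon'$ be the accuracy in Proposition 4. Put $E_k=\max_j\|\hat W^{k,j}-W^{k,j}\|$ and $E_0=0$.

By (9) and (11), the difference $m^{k,j}(\cdot-D)-W^{k,j}$ is zero for $k=1$. For $k\ge2$, it is a delayed copy of an error at level $k-1$. With (19), this gives

$$
\|c^{k,j}(\cdot-D)-W^{k,j}\|\le CE_{k-1}+C_\psi\nu Z+B .
$$

The map $Q^{k,j}$ is $(1+2R_k)$-Lipschitz. By (22), applying it to the exact echo changes that echo by at most $C_\psi\varepsilon_kZ+B$ in norm. Proposition 4 now yields

$$
E_k\le C_\psi\varepsilon_kZ+C(1+R_k)\big(E_{k-1}+C_\psi\nu Z\big)+C\varepsilon'(Z+\|m\|)+B. \tag{23}
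$$

The definition of the label component of $Q$ gives

$$
E\le C\sum_kE_k+C\varepsilon'(Z+\|m\|)+B .
$$

Let $\varepsilon>0$. Choose $\varepsilon_N,\varepsilon_{N-1},\dots,\varepsilon_1$ in this order, then $\nu$, and finally $\varepsilon'$. When (23) is iterated, the factor multiplying each of these parameters depends only on earlier choices. We can therefore arrange that

$$
E\le\varepsilon(Z+\|m\|)+B,\qquad \nu\le\varepsilon,\qquad\varepsilon'\le\varepsilon .
$$

By (11) and (19), $\|m\|\le C_\psi Z+CE+B$. For small $\varepsilon$, it follows that $\|m\|\le C_\psi Z+B$ and $E\le C_\psi\varepsilon Z+B$. Moreover,

$$
\|d_1\|\le\|\phi*\bar u-\bar u\|+\|h(c,\dot c)\|\le C_\psi\varepsilon Z+B .
$$

For sufficiently small $\varepsilon$, inequalities (20) and (21) give $Z\le Z/2+B$. Since $T$ is arbitrary, the closed loop is $(\gamma,M)$-exponentially stable, with $M$ independent of $P$ and $D$.

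**Step 4: discrete delays.** Carry out the construction with rate $2\gamma$. Define $\pi$ by applying $\Pi$ to the piecewise linear interpolant of the $K+1$ output values in (2). Its Lipschitz constant in the maximum norm does not depend on $K$.

Along the new closed loop, for $t\ge3H$, the output is Lipschitz on $[t-H,t]$ with constant at most a fixed multiple of $\|x_t\|_{3H}$. Interpolation therefore changes the vector field by at most $C_\Pi K^{-1}\|x_t\|_{3H}$, where $C_\Pi$ is independent of $K$, $P$ and $D$. For large $K$, Lemma 1 and Grönwall's inequality on $[0,3H]$ give (ii).

#### (iii) ⇒ (i)

We adapt the classical index condition for stable equilibria. We use the following mod-$p$ theorem (Steinlein, 1972; Krasnosel'skii and Zabreiko, 1984). If $\mathcal E$ is a continuous self-map of a Euclidean space, $i$ is prime, and $0$ is the only fixed point of $\mathcal E^i$, then the fixed point indices of $\mathcal E$ and $\mathcal E^i$ at $0$ are congruent modulo $i$.

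Fix $P$ and a delay $D$ at which it is stabilized. Write (4) as $\dot x=f(x_t)$ on $\mathcal C_H$, with $H=D+r$. For $\tau=H/K$ and $K\ge2$, consider the Euler map

$$
\mathcal E(\xi_0,\dots,\xi_K)=\big(\xi_0+\tau f(\mathcal J\xi),\,\xi_0,\dots,\xi_{K-1}\big),
$$

where $\mathcal J\xi$ is the piecewise linear function with value $\xi_j$ at $-j\tau$.

Euler polygons satisfy $|\dot x-f(x_t)|\le L_f^2\tau\|x_t\|_{3H}$ for almost all $t\ge3H$. For large $K$, Lemma 1 therefore gives $|\mathcal E^i\xi|\le|\xi|/2$ for all large $i$ and all $\xi$. These iterates have $0$ as their only fixed point, with index one. Applying the mod-$p$ theorem for all large primes shows that $\operatorname{id}-\mathcal E$ has degree one at $0$.

In the companion form (3), all scalar components of $\operatorname{id}-\mathcal E$ but one are linear and independent of $p$, $q$ and $\Pi$. They vanish together exactly on the line $\xi_0=\dots=\xi_K=(\zeta,0,\dots,0)$. On this line, the remaining component equals $\tau\varphi(\zeta)$, where

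$$
\varphi(\zeta)=p(0)\zeta-\kappa(q(0)\zeta)
$$

and $\kappa(v)$ is the value of $\Pi$ on the constant history $v$. Global stability excludes nonzero zeros of $\varphi$.

If $\varphi$ had the same sign on both half-lines, $\operatorname{id}-\mathcal E$ would omit an open ray from the origin and have degree zero. If $\zeta\varphi(\zeta)<0$ for all $\zeta\ne0$, a straight-line homotopy would connect it to the corresponding map for $\dot x=\tilde Ax$, where $\tilde A$ is the companion matrix of $\lambda^n-1$. That map is linear with determinant $-\tau^n$, so the degree would be $-1$.

Hence $\varphi(\zeta)/\zeta>0$ for all $\zeta\ne0$. If $q(0)\ne0$, the choice $\zeta=1/q(0)$ gives $p(0)-\kappa(1)q(0)>0$. If $q(0)=0$, we get $p(0)>0$. Thus (5) holds with $k_0=\kappa(1)$, which does not depend on $P$. ∎

### A.7 Proof of Corollary 1

Extend the initial history constantly to $[-3H,0]$. Noise changes the closed-loop vector field by at most a constant times $\delta$, so (a) follows from Lemma 1.

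For (b), change coordinates linearly to the form (3). In a sufficiently small ball, the nonlinear remainder is at most $\varepsilon\|x_t\|_H$. Lemma 1, applied up to the first exit time, shows that solutions with small histories never leave this ball and decay exponentially.

For (c), approximate $\pi$ by a ReLU network, uniformly on a cube that contains all output values of states with $|x|\le M'(R+\delta)+R+1$. Treat the approximation error as actuator noise and use the same exit-time argument. ∎

### A.8 Proof of Proposition 1

Rescaled solutions with small initial histories converge, on bounded intervals, to solutions of the linearization. The linearization therefore inherits the exponential bound. Its characteristic function is

$$
\Delta(\lambda)=p(\lambda)-q(\lambda)e^{-\lambda D}\int_{[0,r]}e^{-\lambda s}\,d\mu(s),
$$

for a finite real measure $\mu$. It has no zeros in the closed right half-plane, so $|\Delta(\lambda)|\ge c(1+|\lambda|)^n$ there.

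The function $e^{-(D+r)\lambda}\Delta(-\lambda)/\Delta(\lambda)$ is bounded and analytic in that half-plane and has modulus one on the imaginary axis. By the maximum principle, its modulus is at most one. Differentiating its logarithmic modulus in the inward direction gives

$$
D+r+2\operatorname{Re}\frac{\Delta'(i\omega)}{\Delta(i\omega)}\ge0\qquad(\omega\in\mathbb R). \tag{24}
$$

Since $\Delta'/\Delta=O(1/(1+|\lambda|))$ in the half-plane, it is the Laplace transform of some $\varphi\in L^2(0,\infty)$. For large $\operatorname{Re}\lambda$,

$$
\Delta'/\Delta-p'/p=O\big(e^{-D\operatorname{Re}\lambda}/|\lambda|\big).
$$

The Paley–Wiener theorem then gives $\varphi(t)=\sum_je^{\lambda_jt}$ almost everywhere on $(0,D)$, where the $\lambda_j$ are the roots of $p$ with multiplicity. By (24) and Plancherel's theorem, every complex $f\in L^2(0,D)$ satisfies

$$
(D+r)\|f\|_{L^2}^2+2\operatorname{Re}\iint_{s<t}\sum_je^{\lambda_j(t-s)}f(s)\overline{f(t)}\,ds\,dt\ge0. \tag{25}
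$$

Let $\operatorname{Re}\lambda_1=a$. Choose $f_1\in L^2(0,1)$ such that $\int e^{-\lambda s}f_1(s)\,ds$ equals one at $\lambda_1$ and zero at every other distinct root. Choose $f_2\in L^2(0,1)$ with $\int e^{\lambda_1t}\overline{f_2(t)}\,dt=1$.

Insert $f=f_1+e^{i\vartheta}f_2(\cdot-D+1)$ into (25). Since $D\ge2$, the norm of $f$ and the two diagonal terms do not depend on $D$ or $\vartheta$. For a suitable $\vartheta$, the cross term is at most $-2e^{a(D-1)}$. Hence $D+r\ge c_1e^{aD}-c_2$, with constants depending only on $P$. ∎
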